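# Conquer Without Dividing: When Regional Adaptation for MCMC Takes Polynomial Time

Claude

*Autonomous unpublished manuscript*

Regional adaptive MCMC algorithms try to learn a partition of the sample space and a proposal for each region. Their theory gives ergodicity, but does not say whether a good sampler is ever found. Suppose that some regional random walk Metropolis sampler with $K$ regions has spectral gap $\gamma$ and meets two conditions: its regional steps cross no deep valley of the target density, and each region has exponential tails on the scale of its own proposal. We study a single chain that is given only this sampler's global proposal and some numerical bounds, and that proposes rescaled differences of its past states. We prove that it samples the target in time polynomial in the dimension, $K$, $1/\gamma$, the inverse accuracy, and the constants in the two conditions. The range of scales and the initial density ratio enter only through their logarithms. If no region is negligible, the chain also learns a fixed proposal with inverse polynomial gap. The target need not be log-concave or a mixture. Neither condition can be removed. Without the tail condition, finding such a proposal is NP-hard under randomized reductions. The worst-case number of density evaluations also grows exponentially with the depth of the valleys.

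**Key Words:** Adaptive MCMC; Computational complexity; Differential evolution; Spectral gap.

## 1. INTRODUCTION

Since the work of Haario, Saksman, and Tamminen (2001), adaptive MCMC (AMCMC) has promised to replace hand tuning by learning. When the shape of the target varies over the sample space, no single proposal covariance may be adequate. Andrieu and Thoms (2008) and Craiu, Rosenthal, and Yang (2009) therefore use several. The RAPTOR algorithm of Bai, Craiu, and Di Narzo (2011) also learns where to use each one, by fitting a Gaussian mixture to the chain's output.

This program faces a circularity. Good regional proposals are estimated from good samples, and good samples require good proposals. Ergodicity theorems (Andrieu and Moulines 2006; Roberts and Rosenthal 2007), including the one for RAPTOR, show that adaptation preserves the limit. They leave open the question that motivates the method: *if a well-tuned regional sampler would mix quickly, can a chain that knows neither the regions nor their proposals do so too?*

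Existing quantitative results address other situations. Pillai and Smith (2013) and Hofstadler and Rudolf (2026) assume contraction of the kernels that the algorithm uses. Rounding algorithms (Lovász and Vempala 2007) learn one linear preconditioner for a log-concave target, and Hird, Maire, and Negrea (2026) learn one under a contraction condition. For mixtures, Koehler, Lee, and Vuong (2024) start from samples of the target, and Lee and Santana-Gijzen (2025) from a warm point in each mode. Both rely on a given local sampler that is efficient on every component. We know of no published polynomial bound for learning several unrelated, badly conditioned geometries of a general target from a cold start.

Here we give such a bound, under two conditions on the unknown sampler. Its regional steps must not cross deep valleys, and each region must have moderate size relative to its own proposal. The second condition is a quantitative form of RAPTOR's principle of matching a proposal to the covariance of its region. Jumps between isolated modes are left to a global proposal, which must be supplied. We also prove that both conditions are needed. In particular, tuning a general regional sampler is computationally hard in high dimension, and the matching principle removes the obstacle.

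The algorithm is a variant of differential evolution with an archive (ter Braak and Vrugt 2008), which descends from adaptive direction sampling (Gilks, Roberts, and George 1994). The analysis borrows path comparison (Diaconis and Saloff-Coste 1993), bases of maximal determinant (Awerbuch and Kleinberg 2008), local stationarity (Liu et al. 2024), and description length bounds (Dwork et al. 2015). The main new step shows that a chain which has not mixed has a fair chance of doubling a determinant attached to one of the hidden regions.

Section 2 describes the samplers, Section 3 states the results, and Section 4 gives examples. The theorems are proved in the Appendix.

## 2. REGIONAL ADAPTATION

### 2.1 Regional Samplers

Let $\pi$ be a probability density on $\mathbb R^d$, known up to a constant, and put $\pi_\wedge(x,y)=\min\{\pi(x),\pi(y)\}$. For a symmetric increment law $q$ and a symmetric measurable function $0\le F\le\pi_\wedge$, define

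$$\mathcal E_{q,F}(g)=\frac12\iint\{g(x+w)-g(x)\}^2F(x,x+w)\,q(dw)\,dx .$$

Then $\mathcal E_q=\mathcal E_{q,\pi_\wedge}$ is the Dirichlet form of the random walk Metropolis (RWM) sampler with increments $q$. The spectral gap of a reversible kernel with Dirichlet form $\mathcal E$ is $\inf_g\mathcal E(g)/\mathrm{Var}_\pi(g)$.

A *regional sampler* is a $\pi$-reversible kernel $P$ whose Dirichlet form satisfies

$$\mathcal E_P\le\mathcal E_{q_0}+\sum_{k=1}^K\mathcal E_{q_k,F_k}. \tag{2.1}$$

Here $q_0$ is the global proposal, which may be the point mass at zero. The function $F_k$ records where the regional proposal $q_k$ is used. There are two main instances.

- *Hard regions.* RAPTOR proposes from a mixture of $q_0$ and $q_k$ when its state lies in $\mathcal S^{(k)}$. For any proposal density $q(x,y)$, the Metropolis–Hastings flow is at most $\pi_\wedge(x,y)\max\{q(x,y),q(y,x)\}$. Hence (2.1) holds, for every measurable partition, with $F_k(x,y)=\pi_\wedge(x,y)1\{x\in\mathcal S^{(k)}\text{ or }y\in\mathcal S^{(k)}\}$.
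- *Soft regions.* Write $\pi=\sum_kf_k$. In the spirit of Andrieu and Thoms (2008), draw $k$ with probability $f_k(x)/\pi(x)$ and make a Metropolis step for $f_k$ with increments $q_k$. Then $F_k(x,y)=\min\{f_k(x),f_k(y)\}$.

### 2.2 RAPID: Regional Adaptation With Past-Iterate Differences

The inputs are $q_0$, an initial law $\mu_0$, and positive integers $B,N,T$. No partition is estimated.

#### 2.2.1 Definition of the Archive

Past states are stored on the grid $\mathbb G=(4^{-B}\mathbb Z)^d\cap[-2^B,2^B]^d$. Given an archive $Z_1,\dots,Z_n\in\mathbb G$, let $V_n$ be the list consisting of the $d$ coordinate vectors $2^{-B}e_i$ and the $n^2$ differences $Z_i-Z_j$.

#### 2.2.2 Definition of the Proposal Distribution

An increment with law $\nu_n$ is zero with probability $1/2$, and is drawn from $q_0$ with probability $1/4$. Otherwise it equals $Uv$, where $U$ is uniform on $[-1,1]$ and $v$ is an independent uniform entry of $V_n$. Let $Q_n$ be the RWM kernel with increments $\nu_n$.

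#### 2.2.3 Implementation of RAPID

Draw $Y_0\sim\mu_0$. In epoch $n=1,\dots,N$:

1. Draw $t$ uniformly from $\{0,\dots,T-1\}$.
2. Run $t$ steps of $Q_{n-1}$ from $Y_{n-1}$ and call the result $Y_n$.
3. Append to the archive the grid point $Z_n$ nearest to $Y_n$, with ties broken by a fixed rule.

The chain itself is never rounded or restarted. After epoch $N$ it continues with the fixed kernel $Q_N$. The adaptation uses at most $NT$ density evaluations.

## 3. THEORETICAL RESULTS

Let $P$ be a regional sampler with spectral gap at least $\gamma\in(0,1]$. Attach to region $k$ a norm $\|\cdot\|_k$ and a center $m_k$. With $|\cdot|$ the Euclidean norm, let $b\ge0$ be such that

$$2^{-b}|w|\le\|w\|_k\le2^b|w|,\qquad |m_k|\le2^b .$$

The norms of different regions need have no other relation.

Call $F\ge0$ a *$k$-floor* for the pair $(x,y)$ if $F=0$, or if there is an affine function $a$ such that

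$$F\le\min\{e^{a(x)},e^{a(y)}\}\quad\text{and}\quad e^a\le\pi\ \text{ within $\|\cdot\|_k$-distance 1 of the segment }[x,y].$$

We use the following conditions, with constants $\Lambda,R\ge1$.

**(A1)** For each $k\ge1$ there is a symmetric measurable set $W_k\subset\{\|w\|_k\le R\}$ with $q_k(W_k)\ge1-\gamma/(4K)$, such that $F_k(x,x+w)/\Lambda$ is a $k$-floor for $(x,x+w)$ for all $x$ and all $w\in W_k$.

**(A2)** The functions $\rho_k(x)=\int_{W_k}F_k(x,x+w)\,q_k(dw)$ satisfy

$$\int_{\|x-m_k\|_k>Rt}\rho_k(x)\,dx\le e^{-t},\qquad t\ge1 .$$

Condition (A1) allows an ordinary regional step to cross valleys of $\log\pi$ of depth up to $\log\Lambda$. It follows from smoothness on the scale of one step (Section 4). Condition (A2) confines the moves of type $k$ to a radius of about $R$ in their own norm, with exponential tails. Neither condition restricts $q_0$.

Put $\omega=\min_k\int\rho_k$. Roughly, this is the smallest product of a region's probability and its acceptance rate.

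**Theorem 1.** *Assume* (A1), (A2) *and* $\mu_0\le M\pi$, *and let* $0<\epsilon<1/3$. *There are* $B,N,T$ *and* $C$, *computed from and bounded by a fixed polynomial in*

$$d,\ K,\ \Lambda,\ R,\ b,\ \log M,\ 1/\gamma,\ 1/\epsilon, \tag{3.1}$$

*for which RAPID has the following properties.*

(a) *The states at the ends of the epochs satisfy*

$$\frac1N\sum_{n=1}^N\mathbf E\,\big\|\mathcal L(Y_n\mid Z_1,\dots,Z_{n-1})-\pi\big\|_{\rm TV}\le3\epsilon .$$

*In particular, the state at the end of a uniformly chosen epoch has law within* $3\epsilon$ *of* $\pi$.

(b) *If* $\epsilon\le\omega/3$, *then with probability at least* $1-2\epsilon$,

$$\mathcal E_{Q_N}(g)\ge\frac{\mathcal E_P(g)}{2K\Lambda C}\quad\text{for all }g\in L^2(\pi),\qquad\text{and so}\quad \mathrm{Gap}(Q_N)\ge\frac{\gamma}{2K\Lambda C}.$$

Since $M$ may be exponentially large, the chain can start in a tiny ball far from most of the regions. The proof uses neither Containment nor Diminishing Adaptation, and the early kernels may have exponentially small gaps. The polynomial has high degree: with the other quantities fixed, $NT$ is of order $d^{20}$ up to logarithms. The parameter values are therefore not a practical recommendation.

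The next result shows that no other method achieves part (b) without (A2), unless $\mathrm{NP}=\mathrm{RP}$.

**Theorem 2.** *Consider a randomized algorithm that receives a formula for* $\pi$, *exact draws from* $\pi$, *the law* $q_0$, *and bounds on* $d,K,\Lambda,R,b,1/\gamma,1/\omega$, *and that runs in time polynomial in these bounds and the length of the formula. Suppose that whenever* (A1) *holds it returns, with probability at least* $1/2$, *a polynomial-time generator of symmetric increments whose RWM sampler has inverse polynomial spectral gap. Then* $\mathrm{NP}=\mathrm{RP}$. *This holds even if the algorithm is only required to work for* $K=1$.

The same conclusion holds for algorithms that return a regional sampler with polynomially many proposals. Indeed, by (2.1), their equal mixture loses only a polynomial factor in the gap. Theorem 2 concerns the tuning of random walks. The last result applies to sampling by any method.

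**Theorem 3.** *There are absolute constants* $c_1,c_2>0$ *with the following property. Whenever* $c_2\le D\le d^{1/4}$, *there is a family of targets, with common* $q_0$ *and* $\mu_0$, *satisfying* (A1) *and* (A2) *with*

$$K=1,\quad b=0,\quad\gamma\ge c_1/d,\quad\omega\ge c_1,\quad R\le c_2\sqrt d,\quad M\le c_2,\quad\Lambda=e^{c_2D^2}.$$

*Any algorithm that accesses these targets only by evaluating an unnormalized density, and samples each within total variation* $c_1$, *needs at least* $c_1e^{D^2/16}$ *evaluations in the worst case.*

Thus a positive power of $\Lambda$ in Theorem 1 is unavoidable.

## 4. EXAMPLES

In this section $q_k=N_d(0,\Sigma_k/d)$ and $\|w\|_k=|\Sigma_k^{-1/2}w|$. Put

$$\varrho^2=2+\frac3d\log\frac{4K}\gamma,\qquad R=3\max\{R_0,\varrho\},\qquad\Lambda=e^{6\lambda}\Big(\frac{4K}{\gamma}\Big)^{6\lambda/d}, \tag{4.1}$$

where $\lambda$ and $R_0$ are specified below. Bounded $\lambda$ corresponds to the usual scaling of RWM steps, and then $\Lambda$ is polynomial in $K/\gamma$.

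### 4.1 RAPTOR on Locally Smooth Targets

**Corollary 1.** *Let* $P$ *be the RAPTOR kernel for any measurable partition and any* $\Sigma_1,\dots,\Sigma_K$, *with gap at least* $\gamma$. *Suppose that for each* $k$:

(i) *within* $\|\cdot\|_k$*-distance* $\varrho+1$ *of* $\mathcal S^{(k)}$, $\log\pi$ *is* $C^2$ *and* $|w^\top\nabla^2\log\pi\,w|\le\lambda\|w\|_k^2$ *for all* $w$;

(ii) $\pi\{x\in\mathcal S^{(k)}:\|x-m_k\|_k>R_0t\}\le e^{-t}$ *for* $t\ge1$.

*Then Theorem 1 applies with the constants* (4.1).

*Proof.* Take $W_k=\{\|w\|_k\le\varrho\}$. It has the required probability because $\mathbf P(\chi^2_d>2d+3t)\le e^{-t}$ (Laurent and Massart 2000). Let $a$ be the tangent function of $\log\pi$ at an endpoint lying in $\mathcal S^{(k)}$, lowered by $\lambda(\varrho+1)^2/2$. Taylor's formula gives (A1), since $e^{\lambda(\varrho+1)^2}\le\Lambda$.

If $\|x-m_k\|_k>Rt$ and $w\in W_k$, then both $x$ and $x+w$ are farther than $2R_0t$ from $m_k$. The integral in (A2) is therefore at most $2e^{-2t}\le e^{-t}$. ∎

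### 4.2 Overlapping Mixtures With Unrelated Shapes

**Corollary 2.** *Let* $\pi=\sum_kf_k$, *where* $f_k=\beta_k\pi_k$. *Suppose that each density* $\pi_k$ *satisfies* (i) *and* (ii) *with* $\mathcal S^{(k)}=\mathbb R^d$, *and that RWM for* $\pi_k$ *with increments* $q_k$ *has gap at least* $\gamma_0$. *Suppose also that the pairs with* $\int\min\{f_j,f_k\}\ge\theta$ *form a connected graph, where* $0<\theta\le1$. *Then Theorem 1 applies with no global proposal, with* $\gamma=\gamma_0\theta/(5K)$ *and the constants* (4.1).

*Proof.* Use soft regions. Conditions (A1) and (A2) follow as above, since $\rho_k\le f_k\le\pi$. Put $g_k=\pi_k(g)$, $s_k=\int(g-g_k)^2f_k$ and $s=\sum_k s_k\le\mathcal E_P(g)/\gamma_0$. Each edge of the graph gives $\theta(g_j-g_k)^2\le2s_j+2s_k$. Summing along a simple path gives $(g_k-g_1)^2\le4Ks/\theta$. Hence $\mathrm{Var}_\pi(g)\le5Ks/\theta$. ∎

The components need not be log-concave. For those that are, we can use the following case of Andrieu et al. (2024, Theorem 1).

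**(F)** If the negative log-density on $\mathbb R^d$ has Hessian between $I$ and $2I$, then RWM with increments $N_d(0,I/d)$ has gap at least $c/d$, for an absolute $c>0$.

For instance, take equal weights and $\pi_k=N_d(0,\mathrm{diag}(4^k,1,\dots,1))$. By Corollary 2 and (F), the cost of RAPID is polynomial in $d$, $K$, $\log M$ and $1/\epsilon$. Now take any single Gaussian proposal, with standard deviation $\sigma$ in the first coordinate. The test functions $x_1$ and $1\{|x_1|\le1\}$ bound its gap by $O(K\sigma^24^{-K})$ and $O(K/\sigma)$. Its gap is thus $O(K4^{-K/3})$, whatever covariance is chosen.

## 5. CONCLUSION

Under (A1) and (A2), and given the global proposal, the existence of a rapidly mixing regional sampler is enough for one adaptive chain to sample in polynomial time. The regions appear only in the analysis, and no mixture has to be fitted. The two lower bounds show that both conditions are needed. Reducing the degree of the polynomial, and deciding whether the online EM recursion of RAPTOR has a comparable guarantee, remain open.

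## APPENDIX: PROOFS

### A.1 Proof of Theorem 1

Set $p=\gamma\epsilon^2/(6K\Lambda)$ and, as functions of $B$,

$$N=\Big\lceil\frac{16KBd}{p\epsilon}\Big\rceil,\qquad H=\log\frac M\epsilon+3BdN,\qquad r=\Big\lceil R\Big(H+\log\frac1p\Big)\Big\rceil .$$

Let $B$ be the least positive integer with

$$2^B\ge2^bd(r+2). \tag{A.1}$$

Since $r$ is at most $B^2$ times a polynomial in (3.1), such a $B$ exists and is polynomially bounded. Finally, put

$$L=12r,\qquad C=2^{14}d^5L^5(d+N^2),\qquad T=\lceil32CH/p\rceil .$$

In the first two lemmas we fix an archive of length $n\le N$ and write $\mathcal E=\mathcal E_{Q_n}$. The first lemma imitates a regional step by moves from $V_n$.

**Lemma 1.** *Let* $v_1,\dots,v_d\in V_n$ *be a basis with* $\|v_j\|_k\le L$, *and let* $w=\sum_jc_jv_j$ *with* $|c_j|\le L$. *For* $g\in L^2(\pi)$ *there is a measurable* $\Psi_w\ge0$ *with* $\int\Psi_w\le C\mathcal E(g)$ *and the following property. If* $a$ *is affine,* $e^a\le\pi$ *within* $\|\cdot\|_k$*-distance* $1/2$ *of* $[x,x+w]$, *and* $0\le F\le\min\{e^{a(x)},e^{a(x+w)}\}$, *then*

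$$\{g(x+w)-g(x)\}^2F\le\Psi_w(x).$$

*Proof.* Define

$$e_v(y)=\int_{-1}^1\{g(y+sv)-g(y)\}^2\pi_\wedge(y,y+sv)\,ds .$$

The definition of $\nu_n$ gives $\sum_{v\in V_n}\int e_v\le16(d+N^2)\mathcal E(g)$.

Let $J=6dL^2$, $\delta=1/(6dL)$ and $u_j=c_jv_j/J$. Then $|c_j|/J\le\delta$ and $\sum_j\|u_j\|_k\le1/6$. Each of the $d$ cyclic orderings of $u_1,\dots,u_d$, repeated $J$ times, gives a path from $x$ to $x+w$. Its vertices lie within $1/6$ of the segment.

One of these paths keeps $a$ high. Let $\alpha_j=a(x+u_j)-a(x)$, with average $\bar\alpha$. Start the cycle just after an index at which the partial sums of $\alpha_j-\bar\alpha$ are smallest. After $i\le Jd$ steps the value of $a$ is then at least

$$a(x)+i\bar\alpha\ge\min\{a(x),a(x+w)\}.$$

Consider an edge from $y$ to $y'=y+u_j$ on this path. Choose the sign for which $a$ does not decrease along $\pm v_j$, and put $z=y\pm sv_j$ for $0\le s\le\delta$. The points $y,y',z$ lie within $1/3$ of the segment, so $\pi\ge e^a\ge F$ at all three. Also, $z-y'$ is a multiple of $v_j$ with coefficient of modulus at most $2\delta\le1$. Passing through $z$ and averaging over $s$ gives

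$$\{g(y)-g(y')\}^2F\le(2/\delta)\{e_{v_j}(y)+e_{v_j}(y')\}.$$

Define $\Psi_w(x)$ as $Jd$ times the sum of the right side over all edges of all $d$ paths. This function does not depend on $a$, and the Cauchy–Schwarz inequality gives the pointwise bound. Every vertex is a fixed translate of $x$, so

$$\int\Psi_w=\frac{4J^2d^2}{\delta}\sum_j\int e_{v_j}=864\,d^5L^5\sum_j\int e_{v_j}\le C\mathcal E(g).\qquad∎$$

Call $v\in V_n$ *$k$-short* if $\|v\|_k\le2r+2$. The vectors $2^{-B}e_i$ are $k$-short. Let $\Delta_k$ be the largest absolute determinant of $d$ such vectors.

Call region $k$ *learned* if some basis of $k$-short vectors has coordinate functionals $\ell_j$ satisfying $|\ell_j(w)|\le12\|w\|_k$ for all $w$ and $j$. As the archive grows, $\Delta_k$ cannot decrease and a learned region stays learned.

Write $\mathcal E_k$ for $\mathcal E_{q_k,F_k}$ with the increments restricted to $W_k$. By (A1) and Lemma 1,

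$$\mathcal E_k\le\tfrac12\Lambda C\,\mathcal E\qquad\text{if region $k$ is learned.} \tag{A.2}$$

A new archive point makes *progress* for $k$ if it is the first one within distance $r+1$ of $m_k$, or if it at least doubles $\Delta_k$. All entries of $V_n$ have Euclidean length at most $4^B$, so $2^{-Bd}\le\Delta_k\le4^{Bd}$. Hence at most $K(1+3Bd)\le4KBd$ epochs make progress.

**Lemma 2.** *Let the next state have law* $\mu=g^2\pi$, *with* $g\ge0$. *Put* $\mathcal C_k=\{x:\|x-m_k\|_k\le r\}$ *and* $\sigma_k=\Lambda^{-1}\int_{\mathcal C_k}g^2\rho_k$. *If region* $k$ *is not learned, the probability of progress for* $k$ *is at least* $\{\sigma_k-4C\mathcal E(g)\}/3$.

*Proof.* By (A.1), a point within distance $r+1/2$ of $m_k$ lies in $[-2^B,2^B]^d$, and rounding moves it by at most $1/2$ in $\|\cdot\|_k$. If no archive point is within $r+1$ of $m_k$, progress therefore has probability at least $\mu(\mathcal C_k)\ge\sigma_k$. Otherwise let $Z_*$ be such a point.

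Take a basis $v_1,\dots,v_d$ attaining $\Delta_k$, with coordinate functionals $\ell_j$. Replacing $v_j$ by $v$ multiplies the absolute determinant by $|\ell_j(v)|$. Maximality gives $|\ell_j(e_i)|\le2^B$, so rounding changes each $\ell_j$ by at most $d2^{-B}\le1$.

Let $\ell$ be the functional with the largest dual norm. This norm exceeds 12, because the region is not learned. Choose a vector $u$ at which it is attained, scaled so that $\ell(u)=6$. Then $\|u\|_k<1/2$ and $|\ell_j(u)|\le6$ for all $j$. Define

$$G=\{x:\|x-m_k\|_k\le r+\tfrac12,\ |\ell(x-Z_*)|\ge3\},\qquad G'=\mathcal C_k\setminus G .$$

If the next state is in $G$, its rounded difference from $Z_*$ is $k$-short and at least doubles $\Delta_k$. It remains to bound $\mu(G)$ from below. Note that $G'+u$ and $G'-u$ are disjoint subsets of $G$.

Put $f=\rho_k/\Lambda\le\pi$. If $f(x)>0$, some $w\in W_k$ has $F_k(x,x+w)/\Lambda\ge f(x)$. By (A1) there is then an affine $a$ with $e^{a(x)}\ge f(x)$ and $e^a\le\pi$ on the unit ball about $x$. For one choice of sign, $a(x\pm u)\ge a(x)$. For that sign $\pi(x\pm u)\ge f(x)$, and Lemma 1 applies to the increment $\pm u$. Consequently, for every $x$,

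$$g(x)^2f(x)\le2\sum_\pm\{g(x\pm u)^2\pi(x\pm u)+\Psi_{\pm u}(x)\}.$$

Integration gives $\int_{G'}g^2f\le2\mu(G)+4C\mathcal E(g)$. Since $\int_Gg^2f\le\mu(G)$, we obtain $\sigma_k\le3\mu(G)+4C\mathcal E(g)$. ∎

The next lemma controls the dependence between the state and the archive. Call a value of $(Z_1,\dots,Z_n)$ *typical* if its probability is at least $\epsilon|\mathbb G|^{-N}$. The full archive is typical with probability at least $1-\epsilon$, and in that case so are all its initial segments.

**Lemma 3.** *Given a typical* $(Z_1,\dots,Z_{n-1})$, *the law of* $Y_n$ *is* $g^2\pi$, *where* $0\le g\le e^{H/2}$ *and* $\mathcal E_{Q_{n-1}}(g)\le2H/T\le p/(16C)$.

*Proof.* For every $j$ and every fixed archive $z$,

$$\mathbf P\{Y_j\in\cdot\,,\ (Z_1,\dots,Z_j)=z\}\le M\pi .$$

This follows by induction, because an epoch applies a $\pi$-invariant kernel determined by $z$ and then restricts to one rounding cell. Since $|\mathbb G|\le e^{3Bd}$, the conditional density $h$ of $Y_{n-1}$ with respect to $\pi$ is at most $e^H$.

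Write $Q=Q_{n-1}=(I+Q')/2$ with $Q'$ reversible. Let $\phi(s)=s\log s$ and $\mathrm{Ent}(h)=\pi(\phi(h))\in[0,H]$. From $\phi''(s)=1/s$ we get

$$\frac{\phi(s)+\phi(s')}2-\phi\Big(\frac{s+s'}2\Big)\ge\frac{(s-s')^2}{8\max\{s,s'\}}\ge\frac{(\sqrt s-\sqrt{s'})^2}8 .$$

Apply Jensen's inequality to $Qh(x)=\int\frac12\{h(x)+h(y)\}Q'(x,dy)$ and integrate. This yields

$$\mathrm{Ent}(h)-\mathrm{Ent}(Qh)\ge\tfrac12\mathcal E_Q(\sqrt h).$$

Summing along the iterates gives $\sum_{t<T}\mathcal E_Q(\sqrt{Q^th})\le2H$. The claim follows because $g^2=T^{-1}\sum_{t<T}Q^th$ and $(\sqrt s-\sqrt{s'})^2$ is jointly convex. ∎

*Completion of the proof.* Increments outside $W_k$ contribute at most $2q_k(W_k^c)\mathrm{Var}_\pi(g)$ to $\mathcal E_{q_k,F_k}(g)$. Their total contribution is at most $\gamma\mathrm{Var}_\pi(g)/2\le\mathcal E_P(g)/2$. Since $\mathcal E_{q_0}\le4\mathcal E$, inequality (2.1) gives

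$$\gamma\,\mathrm{Var}_\pi(g)\le\mathcal E_P(g)\le8\mathcal E(g)+2\sum_k\mathcal E_k(g). \tag{A.3}$$

Consider an epoch that begins with a typical archive, and take $g$ from Lemma 3. Call the epoch *active* if some unlearned region has $\sigma_k\ge p$. This property depends only on the preceding archive. By Lemmas 2 and 3, an active epoch makes progress with conditional probability at least $p/4$. Therefore

$$\mathbf E(\text{number of active epochs})\le16KBd/p\le\epsilon N. \tag{A.4}$$

Suppose that the epoch is typical but not active. For an unlearned $k$, the nonnegativity of $g$, symmetry and (A2) give

$$\mathcal E_k(g)\le\int g^2\rho_k\le\Lambda\sigma_k+e^{H-r/R}\le2\Lambda p .$$

For a learned $k$ the same bound follows from (A.2). Hence (A.3) gives $\mathrm{Var}_\pi(g)\le6K\Lambda p/\gamma=\epsilon^2$, and

$$\|g^2\pi-\pi\|_{\rm TV}\le\{1-\pi(g)^2\}^{1/2}\le\epsilon. \tag{A.5}$$

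Atypical epochs and active epochs each make up an expected fraction of at most $\epsilon$. This proves (a).

Now let $\epsilon\le\omega/3$. Since $0\le\rho_k\le\pi$, inequality (A.5) implies, for every $k$,

$$\Lambda\sigma_k\ge\omega-p-\epsilon\ge\epsilon\ge\Lambda p .$$

Thus a typical epoch can be inactive only if all regions are learned. If the full archive is typical and some region is still unlearned, then all $N$ epochs were active. By (A.4) this event has probability at most $\epsilon$. So all regions are learned with probability at least $1-2\epsilon$. Then (A.2) and (A.3) give $\mathcal E_P\le(8+K\Lambda C)\mathcal E_{Q_N}$, which proves (b). ∎

### A.2 Proof of Theorem 2

A *label cover* instance of size $n$ consists of a bipartite graph on $U\cup U'$ with positive edge weights summing to one, a label set, and a partial map $\sigma_e$ between labels for each edge $e$. There are at most $n$ vertices, edges and labels, and we discard isolated vertices. A labeling satisfies $e=(i,i')$ if $\sigma_e$ maps the label of $i$ to that of $i'$. The value of the instance is the largest satisfied weight.

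Dinur and Steurer (2014) proved that, for every fixed $c>0$, it is NP-hard to distinguish value 1 from value at most $(\log n)^{-c}$. We encode labelings by linear equations in the manner of Arora et al. (1997). Below, $n$ is large and $c$ denotes positive absolute constants.

**The target.** Let $m=\lceil(\log_2n)^2\rceil$, and let $\kappa_i$ be the total edge weight at $i\in U$. Let $x=(t,y)$, where $t\in\mathbb R$ and $y$ has a coordinate $y_{i,a}$ for each vertex $i$ and label $a$. We list two kinds of linear forms in $x$.

- The *heavy* forms are $\sum_ay_{i',a}-t/n$ for $i'\in U'$, and $\sum_{a:\sigma_e(a)=a'}y_{i,a}-y_{i',a'}$ for each edge $e=(i,i')$ and label $a'$. Each is listed $n$ times, with amplitude 1.
- The *light* forms are $y_{i,a}$ for $i\in U$, with amplitude $\sqrt{\kappa_i}/m$.

Let $j$ run over pairs consisting of a listed form $\ell$ and an integer $l\in[-m,m]$. Put $\theta_j=2^l\ell$, and let $\alpha_j\le1$ be the amplitude of $\ell$. With $\beta(t)=\min\{1,\max\{0,t\}\}$ and $\varphi$ the standard normal density, define

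$$\Phi_j(x,u)=\alpha_j\beta(t)\sin\{\theta_j(x)+u_j\},$$

$$\pi(x,u,z)\propto e^{-2|t|-\sum_{i,a}|y_{i,a}|}\prod_j\varphi(u_j)\,\varphi\{z_j-\Phi_j(x,u)\}.$$

The dimension $d\ge m$ is polynomial in $n$. Under $\pi$, the coordinates of $t$, $y$, $u$ and $\zeta=z-\Phi(x,u)$ are independent, so exact draws are easy to produce. The global proposal $q_0$ adds a standard normal to one uniformly chosen coordinate.

**A regional sampler when the value is 1.** Let $y^*$ be $1/n$ times the indicator of a perfect labeling, and let $v$ be the direction with $(t,y,u,z)=(1,y^*,0,0)$. Every heavy form vanishes at $v$, and so do all but one of the light forms at each $i\in U$. Thus $\sum_{j:\theta_j(v)\ne0}\alpha_j^2\le3/m$. The change $\Delta(s)$ in $\Phi$ caused by a displacement $sv$ therefore satisfies

$$|\Delta(s)|\le|s|\sqrt d+2\sqrt{3/m}\le6/\sqrt m,\qquad|s|\le2/d .$$

Define the region

$$\mathcal S=\Big\{|\zeta|\le d,\ \sup_{|s|\le2/d}|\zeta\cdot\Delta(s)|\le16\Big\}.$$

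The map $\Phi$ has Lipschitz constant $2^mn^{O(1)}$. When $|\zeta|\le d$, a grid of at most $4^m$ values of $s$ therefore approximates the supremum within 1. At each grid point, $|\zeta\cdot\Delta(s)|>15$ has conditional probability at most $2e^{-3m}$. Also $\mathbf P(|\zeta|>d)\le1/d$. Hence $\pi(\mathcal S\mid x,u)\ge1/2$ for all $(x,u)$.

Let $q_1$ be the law of $sv$ with $s$ uniform on $[-1/d,1/d]$, and let $W_1$ be its support. Let $F_1=\pi_\wedge$ when either endpoint is in $\mathcal S$, and $F_1=0$ otherwise. Let $P$ be the reversible kernel with $\mathcal E_P=(\mathcal E_{q_0}+\mathcal E_{q_1,F_1})/2$.

For $w'$ with zero $t$-coordinate, define the regional norm of $sv+w'$ as $d|s|+4^m|w'|$. Then $R=1$ and $b=O(m)$. Displace a point of $\mathcal S$ by $sv+w'$, with $|s|\le2/d$ and $|w'|\le4^{-m}$. The residual becomes $\zeta-\Delta(s)$, up to an error $2^{-m}n^{O(1)}$. Thus $\log\pi$ changes by $-u\cdot w'_u+O(1)$. This proves (A1) with $\Lambda=O(1)$. It also shows that, for $|s|\le1/d$,

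$$\int F_1(\xi,\xi+sv)\,dz\ge c\,\pi(x,u),\qquad\xi=(x,u,z), \tag{A.6}$$

where $\pi(x,u)$ is the marginal density. In particular $\omega\ge c$.

**Its spectral gap.** We need a one-dimensional fact. Suppose that a density $e^{-V}$ has $V$ Lipschitz, with $1\le\mathrm{sign}(t)V'(t)\le3$ almost everywhere. Then RWM with uniform steps on $[-\eta,\eta]$, $\eta\le1$, has gap at least $c\eta^2$.

To see this, cut the line at the multiples of $\eta/2$. On two adjacent intervals all moves are proposed, and the density varies by a bounded factor. The Dirichlet form therefore controls both the variances within intervals and the nearest-neighbor form of the interval means. Moving away from zero, successive masses have ratio at most $e^{-\eta/2}$. The nearest-neighbor chain thus has conductance at least $c\eta$, and Cheeger's inequality gives the fact.

Write $\lesssim$ for inequality up to a polynomial in $d$. Put $y'=y-ty^*$, $\bar g=\mathbf E(g\mid x,u)$ and $\tilde g=\mathbf E(g\mid y',u)$. Then

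$$\mathrm{Var}(g)=\mathbf E(g-\bar g)^2+\mathbf E(\bar g-\tilde g)^2+\mathrm{Var}(\tilde g).$$

The law of $z$ given $(x,u)$ is a product. So is the law of $(y,u,z)$ given any $t<0$, because then $\Phi=0$. Normal steps dominate a multiple of uniform steps on $[-1,1]$. Tensorization, (F) and the fact above therefore give

$$\mathbf E(g-\bar g)^2+\mathbf E\{1_{t<0}\mathrm{Var}(g\mid t)\}\lesssim\mathcal E_{q_0}(g). \tag{A.7}$$

Next, write an increment of $\bar g$ along $v$ as an increment of $g$ plus the values of $\pm(g-\bar g)$ at its two ends. Square and integrate against $F_1$. By (A.6), (A.7) and $F_1\le\pi_\wedge$, the Dirichlet form of $\bar g$ for the $q_1$-walk on $\pi(x,u)$ is $\lesssim\mathcal E_P(g)$. Since $\sum|y^*_{i,a}|\le1$, the one-dimensional fact applies to the law of $t$ given $(y',u)$. Hence $\mathbf E(\bar g-\tilde g)^2\lesssim\mathcal E_P(g)$.

Finally, the density of $(y',u)$ given $t$ is within a factor $e^{|t|}$ of its value at $t=0$, and $\mathbf Ee^{|t|}=2$. So for $-1<t<0$,

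$$\mathrm{Var}(\tilde g)\le2e\,\mathrm{Var}(\tilde g\mid t)\le4e\,\mathrm{Var}(g\mid t)+4e\,\mathbf E\{(\bar g-\tilde g)^2\mid t\}.$$

Averaging over these $t$ gives $\mathrm{Var}(\tilde g)\lesssim\mathcal E_P(g)$. Thus $\gamma\ge n^{-O(1)}$.

**Decoding a good proposal.** Let $\nu$ be a symmetric increment law whose RWM gap is at least $n^{-O(1)}$. Test it with $g=\min\{2,\max\{1,t\}\}$, whose variance is a positive constant. Since $\pi_\wedge$ is at most the geometric mean,

$$\int\min\{w_t^2,1\}I(w)\,\nu(dw)\ge n^{-O(1)},\qquad I(w)=\int_{\max\{t,\,t+w_t\}>1}\sqrt{\pi(\xi)\pi(\xi+w)}\,d\xi\le1 .$$

Hence, with probability at least $n^{-O(1)}$, a draw $w\sim\nu$ has both $|w_t|$ and $I(w)$ at least $n^{-O(1)}$. We show that such a draw reveals a labeling.

For fixed $x$, the integral over $(u,z)$ factorizes. Its $j$th factor is

$$e^{-w_{u_j}^2/8}\;\mathbf E\exp\{-(X_j-w_{z_j})^2/8\},$$

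where $X_j$ is the change in $\Phi_j$ and $u_j\sim N(-w_{u_j}/2,1)$. As a function of $u_j$, $X_j$ is a sinusoid with amplitude

$$A_j=\alpha_j\big|\beta(t+w_t)e^{\mathrm i\psi_j}-\beta(t)\big|\le2,\qquad\psi_j=\theta_j(w_x)+w_{u_j}.$$

One of the two values of $\beta$ equals 1, so $A_j\ge\alpha_j|\sin(\psi_j/2)|$. Each of the events $X_j\ge A_j/2$ and $X_j\le-A_j/2$ has probability at least $c$. The expectation is therefore at most $e^{-cA_j^2}$. Moreover, $\sin^2\{\theta_j(w_x)/2\}\le2\sin^2(\psi_j/2)+w_{u_j}^2/2$. Integrating the Laplace factors over $x$, we obtain

$$I(w)\le2\exp\Big[-\tfrac14\|w_x\|_\infty-c\sum_j\alpha_j^2\sin^2\{\theta_j(w_x)/2\}\Big].$$

For our draw, both $\|w_x\|_\infty$ and the sum are thus $O(\log n)$. In particular, every form has $|\ell(w_x)|\le2^m$. If also $|\ell(w_x)|\ge2^{-m}$, then some $2^l|\ell(w_x)|$ lies in $[1,2]$, and this form contributes at least a constant times its squared amplitude. It follows that all heavy forms have modulus less than $2^{-m}$. It also follows that the lists $L_i=\{a:|w_{i,a}|\ge2^{-m/2}\}$ satisfy

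$$\sum_{i\in U}\kappa_i|L_i|=O(m^2\log n)=O(\log^5n).$$

Give each $i'\in U'$ a label $a'$ that maximizes $|w_{i',a'}|$. The heavy forms of the first type show that $|w_{i',a'}|\ge n^{-O(1)}$. Those of the second type then show that, for every edge $e=(i,i')$, some $a\in L_i$ has $\sigma_e(a)=a'$. The margins are wide enough that polynomially many bits of $w$ suffice.

Give each $i\in U$ a uniform label from $L_i$. By Jensen's inequality, the expected satisfied weight is at least $\sum_i\kappa_i/|L_i|=\Omega(\log^{-5}n)$.

Now run the supposed algorithm and this decoding polynomially many times, with a polynomial time limit. If the value is 1, we find a labeling of weight above $(\log n)^{-6}$ with probability at least $1/2$. If the value is at most $(\log n)^{-6}$, we never do. Hence $\mathrm{NP}=\mathrm{RP}$. ∎

### A.3 Proof of Theorem 3

We hide a mode, following the idea of the lower bound of Ge, Lee, and Risteski (2018). Let $f_1$ be the standard normal density on $\mathbb R^d$. For a unit vector $v$, put

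$$\kappa(x)=\sqrt{\frac{d+|x|^2}{2d}},\qquad h(x)=D\,v\cdot x-\frac{D^2}2\kappa(x),\qquad f_2=f_1e^h .$$

The unnormalized target is $\max\{f_1,f_2\}$. Take $\mu_0=f_1$, $q_0=N_d(0,I/d)$, $q_1$ uniform on $W_1=\{\pm Dv\}$, and $F_1=\pi_\wedge$. Use the Euclidean norm and $m_1=0$. Let $P$ be the equal mixture of the two RWM kernels.

We have $f_2(x+Dv)=f_1(x)e^{X(x)}$, where $X(x)=D^2\{1-\kappa(x+Dv)\}/2$. The function $\kappa$ is $(2d)^{-1/2}$-Lipschitz, and $\kappa(x+Dv)^2$ has mean $1+D^2/(2d)$ under $f_1$. Since $D^4\le d$, the function $X$ is $1/2$-Lipschitz and has bounded mean. Gaussian concentration gives

$$\int f_2=O(1),\qquad\int\min\{f_1(x),f_2(x+Dv)\}\,dx\ge c .$$

Thus $M=O(1)$ and $\omega\ge c$. Moreover $h(x+Dv)=D\,v\cdot x+D^2/2+X(x)$, so $\pi(h>0)\ge c$ once $D$ exceeds an absolute constant.

Both $-\log f_1$ and $-\log f_2$ have Hessian between $I$ and $2I$. Let $g_i$ be the mean of $g$ under normalized $f_i$, and put $s_i=\int(g-g_i)^2f_i$. Since $\pi\ge cf_i$, (F) gives $s_1+s_2=O(d)\,\mathcal E_{q_0}(g)$. The overlap bound gives

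$$c(g_1-g_2)^2\le s_1+s_2+\mathcal E_{q_1}(g).$$

As $\pi\le f_1+f_2$, it follows that $\gamma\ge c/d$.

The function $\log\pi+|x|^2/2$ is $2D$-Lipschitz. So $\log\pi$ is within $O(D^2)$ of an affine function on the unit neighborhood of any segment of length $D$. This is (A1) with $\log\Lambda=O(D^2)$. The bound $f_2(x+Dv)\le e^{D^2/2}f_1(x)$ gives (A2) with $R=O(\sqrt d)$.

Now draw $v$ uniformly from the sphere. If $h(x)>0$, then $v\cdot x>D|x|/\sqrt{8d}$. For fixed $x$, the standard bound on spherical caps gives this event probability at most $e^{-D^2/16}$.

Couple an algorithm that makes at most $n$ evaluations with its run on $f_1$, which does not depend on $v$. The two runs agree until a query falls in $\{h>0\}$. Averaged over $v$, the output therefore lies in $\{h>0\}$ with probability at most $(n+1)e^{-D^2/16}$. Since $\pi(h>0)\ge c$ for every $v$, accuracy $c/2$ requires $n+1\ge(c/2)e^{D^2/16}$. ∎

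## REFERENCES

Andrieu, C., and Moulines, E. (2006), "On the Ergodicity Properties of Some Adaptive MCMC Algorithms," *The Annals of Applied Probability*, 16, 1462–1505.

Andrieu, C., and Thoms, J. (2008), "A Tutorial on Adaptive MCMC," *Statistics and Computing*, 18, 343–373.

Andrieu, C., Lee, A., Power, S., and Wang, A. Q. (2024), "Explicit Convergence Bounds for Metropolis Markov Chains: Isoperimetry, Spectral Gaps and Profiles," *The Annals of Applied Probability*, 34; arXiv:2211.08959.

Arora, S., Babai, L., Stern, J., and Sweedyk, Z. (1997), "The Hardness of Approximate Optima in Lattices, Codes, and Systems of Linear Equations," *Journal of Computer and System Sciences*, 54, 317–331.

Awerbuch, B., and Kleinberg, R. (2008), "Online Linear Optimization and Adaptive Routing," *Journal of Computer and System Sciences*, 74, 97–114.

Bai, Y., Craiu, R. V., and Di Narzo, A. F. (2011), "Divide and Conquer: A Mixture-Based Approach to Regional Adaptation for MCMC," *Journal of Computational and Graphical Statistics*, 20, 63–79.

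Craiu, R. V., Rosenthal, J. S., and Yang, C. (2009), "Learn From Thy Neighbor: Parallel-Chain and Regional Adaptive MCMC," *Journal of the American Statistical Association*, 104, 1454–1466.

Diaconis, P., and Saloff-Coste, L. (1993), "Comparison Theorems for Reversible Markov Chains," *The Annals of Applied Probability*, 3, 696–730.

Dinur, I., and Steurer, D. (2014), "Analytical Approach to Parallel Repetition," in *Proceedings of the 46th ACM Symposium on Theory of Computing*, pp. 624–633.

Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O., and Roth, A. (2015), "Generalization in Adaptive Data Analysis and Holdout Reuse," in *Advances in Neural Information Processing Systems*, 28.

Ge, R., Lee, H., and Risteski, A. (2018), "Beyond Log-Concavity: Provable Guarantees for Sampling Multi-Modal Distributions Using Simulated Tempering Langevin Monte Carlo," in *Advances in Neural Information Processing Systems*, 31.

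Gilks, W. R., Roberts, G. O., and George, E. I. (1994), "Adaptive Direction Sampling," *The Statistician*, 43, 179–189.

Haario, H., Saksman, E., and Tamminen, J. (2001), "An Adaptive Metropolis Algorithm," *Bernoulli*, 7, 223–242.

Hird, M., Maire, F., and Negrea, J. (2026), "A Non-Asymptotic Analysis for Learning and Applying a Preconditioner in MCMC," arXiv:2602.10714.

Hofstadler, J., and Rudolf, D. (2026), "Error Bounds for Simultaneous Wasserstein Contractive Adaptive Increasingly Rare MCMC," arXiv:2606.30018.

Koehler, F., Lee, H., and Vuong, T.-D. (2024), "Efficiently Learning and Sampling Multimodal Distributions With Data-Based Initialization," arXiv:2411.09117.

Laurent, B., and Massart, P. (2000), "Adaptive Estimation of a Quadratic Functional by Model Selection," *The Annals of Statistics*, 28, 1302–1338.

Lee, H., and Santana-Gijzen, M. (2025), "Sampling From Multimodal Distributions With Warm Starts: Non-Asymptotic Bounds for the Reweighted Annealed Leap-Point Sampler," arXiv:2512.17977.

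Liu, K., Mohanty, S., Raghavendra, P., Rajaraman, A., and Wu, D. X. (2024), "Locally Stationary Distributions: A Framework for Analyzing Slow-Mixing Markov Chains," arXiv:2405.20849.

Lovász, L., and Vempala, S. (2007), "The Geometry of Logconcave Functions and Sampling Algorithms," *Random Structures & Algorithms*, 30, 307–358.

Pillai, N. S., and Smith, A. (2013), "Finite Sample Properties of Adaptive Markov Chains via Curvature," arXiv:1309.6699.

Roberts, G. O., and Rosenthal, J. S. (2007), "Coupling and Ergodicity of Adaptive Markov Chain Monte Carlo Algorithms," *Journal of Applied Probability*, 44, 458–475.

ter Braak, C. J. F., and Vrugt, J. A. (2008), "Differential Evolution Markov Chain With Snooker Updater and Fewer Chains," *Statistics and Computing*, 18, 435–446.
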